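\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\trace}{\operatorname{tr}}
\newcommand{\chol}{\operatorname{chol}}
\newcommand{\image}{\mathrm{im}}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Hfrak}{\mathfrak H}
\newcommand{\Cfrak}{\mathfrak C}
\newcommand{\Lp}{\mathscr L_+^\Gamma}
\newcommand{\Cp}{\mathscr C_+}

\begin{document}
\begin{frontmatter}

\title{On Zhu's Well-Posedness Theorem for Parametric Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of two results of \cite{Zhu-17} for a stable, reachable filter bank of full column rank: the normalized spectral factorization is a diffeomorphism, and so is the moment map when the prior is continuous, positive definite, and satisfies a trace condition.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{SecIntro}

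This paper concerns spectral estimation from the state covariance of a filter bank, in the framework of \cite{BGL-00} and \cite{GL-03}. A stationary signal with an unknown $m\times m$ spectral density $\Phi$ drives the filter
\[
G(z)=(zI-A)^{-1}B,
\]
about which we assume throughout that
\begin{itemize}
\item $A\in\Cbb^{n\times n}$ is Schur stable (its eigenvalues lie in the open unit disk);
\item $B\in\Cbb^{n\times m}$ has rank $m$;
\item $(A,B)$ is reachable.
\end{itemize}
The covariance of the state is then
\[
\Gamma(\Phi):=\int G\Phi G^*,
\]
where $\int$ always denotes the mean value over the unit circle $\Tbb$. We let $\Gamma$ act on continuous Hermitian-valued functions. Its image $\image\,\Gamma$ is a subspace of the real space $\Hfrak_n$ of $n\times n$ Hermitian matrices, with inner product $\langle X,Y\rangle=\trace XY$. The positive definite elements of $\image\,\Gamma$ form the set $\image_+\Gamma$.

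The covariance does not determine $\Phi$. \cite{FPZ-10} therefore restricted $\Phi$ to a finite-dimensional family built from a prior density $\Psi$, and studied the map $\omega$ from the parameter to the covariance. \cite{ZB-17} proved that $\omega$ is onto. \cite{Zhu-17} then showed that the underlying spectral factorization $h$ is a $C^1$ diffeomorphism (Theorem~8 there). He used this for his main result (Proposition~12 there): $\omega$ is a $C^1$ diffeomorphism if the prior is continuous and satisfies the trace condition (\ref{trace_cond}) below.

His proofs rest on Hadamard's global inverse function theorem. To verify its hypotheses, they call on the properness theorem of \cite{FPZ-10}, the result of \cite{Avventi-11} that $h$ is a homeomorphism, a dimension count, and a variant of a theorem of \cite{Jezek-86} on polynomial matrix equations.

Here both results are proved under the same hypotheses, with $C^\infty$ in place of $C^1$, and with none of these tools. Two observations make this possible.
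\begin{itemize}
\item The map $h$ is given by an explicit smooth formula. One applies the maximum entropy formula of \cite{Georgiou-02} to the moments of the reciprocal of the density to be factored.
\item The trace condition, tested on matrices whose only nonzero row is the last, says that $\omega$ \emph{equals} the moment map of the scalar prior $\Psi_{mm}I$.
\end{itemize}
Only the scalar-prior map has to be differentiated. Its treatment is a compact arrangement of known ideas, which we give in full and credit in Remark~\ref{rem_credit}. The reduction to that case, and this use of Georgiou's formula, appear to be new. Uniqueness for an arbitrary matrix prior is not addressed.

Section~\ref{SecProb} defines the maps and settles the scalar prior. Section~\ref{SecFact} derives the formula for $h$, and Section~\ref{SecMain} proves the main theorem.

\section{The parametric problem and a special case}\label{SecProb}

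We begin with two elementary facts. First, $G$ has full column rank on $\Tbb$, and $\Gamma(\Phi)>0$ whenever $\Phi>0$ on $\Tbb$. Indeed, $v^*G\equiv0$ gives $v^*A^kB=0$ for all $k\ge0$, so $v=0$ by reachability. Second, since $\langle X,\Gamma(\Phi)\rangle=\trace\int G^*XG\,\Phi$, we have for $X\in\Hfrak_n$
\begin{equation}\label{perp}
X\perp\image\,\Gamma\iff G^*XG\equiv0\ \text{ on }\Tbb.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\image\,\Gamma$. The parameter set is
\[
\Lp:=\{\Lambda\in\image\,\Gamma:\ G^*\Lambda G>0\text{ on }\Tbb\},
\]
which contains $\Pi(I)$. Both $\Lp$ and $\image_+\Gamma$ are open and convex in $\image\,\Gamma$. For $C\in\Cbb^{m\times n}$ put
\[
g(C):=\Pi(C^*C).
\]
By (\ref{perp}), this is the unique $\Lambda\in\image\,\Gamma$ with $G^*\Lambda G=(CG)^*(CG)$ on $\Tbb$. In particular, $g(C)\in\Lp$ exactly when $CG$ is invertible on $\Tbb$. In that case we write
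\[
H_C:=G(CG)^{-1},\qquad\text{so that}\quad CH_C=I.
\]

Next we recall how the spectral factor is normalized. Let $\Cfrak$ be the real space of those $C\in\Cbb^{m\times n}$ for which $CB$ is lower triangular with real diagonal. Let $\Cp$ be the open subset where this diagonal is positive and
\[
Z_C:=A-B(CB)^{-1}CA
\]
is Schur stable. For $M>0$, let $\chol M$ be the unique lower triangular $L$ with positive diagonal such that $L^*L=M$. It is a smooth ($C^\infty$) function of $M$, being computed by arithmetic operations and square roots of positive numbers.

The maps $h$ and $\omega$ are defined by means of the following fact; see \citet[Lemma~11.4.1]{FPZ-10} and \citet[Paper~A]{Avventi-11}. For $\Lambda\in\Lp$, the Riccati equation
\[
P=A^*PA-A^*PB(B^*PB)^{-1}B^*PA+\Lambda
\]
has a unique Hermitian solution such that $B^*PB>0$ and $A-B(B^*PB)^{-1}B^*PA$ is Schur stable. With $L=\chol(B^*PB)$, the function $W_\Lambda=L^{-*}B^*PAG+L$ satisfies $W_\Lambda^*W_\Lambda=G^*\Lambda G$ on $\Tbb$.

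One sets $h(\Lambda):=C:=L^{-*}B^*P$. Then $CB=L$, the matrix $Z_C$ is the stable matrix above, and $W_\Lambda=zCG$ because $zG=AG+B$. Thus
\begin{equation}\label{def_h}
h\colon\Lp\to\Cp,\qquad g(h(\Lambda))=\Lambda.
\end{equation}
We use nothing about $h$ beyond (\ref{def_h}), not even continuity.

Given a continuous prior $\Psi>0$ on $\Tbb$, the moment map is
\[
\omega\colon\Lp\to\image_+\Gamma,\qquad
\omega(\Lambda):=\int GW_\Lambda^{-1}\Psi W_\Lambda^{-*}G^*.
\]

\begin{prob}\label{prob}
Given $\Sigma\in\image_+\Gamma$, solve $\omega(\Lambda)=\Sigma$ for $\Lambda\in\Lp$.
\end{prob}

If $\omega$ is a diffeomorphism, the problem is well-posed: it has exactly one solution, which varies continuously with $\Sigma$.

\subsection{The scalar prior}

For $\Psi=\psi I$ with a continuous function $\psi>0$, the moment map is
\[
\omega_\psi(\Lambda):=\int\psi\,G(G^*\Lambda G)^{-1}G^*.
\]
It is smooth, because the integrand and all its derivatives in $\Lambda$ are continuous on $\Lp\times\Tbb$. Whenever $CG$ is invertible on $\Tbb$, we have
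\begin{equation}\label{omega_H}
\omega_\psi(g(C))=\int\psi H_CH_C^*.
\end{equation}

\begin{prop}\label{prop_scalar}
For every continuous $\psi>0$, the map $\omega_\psi\colon\Lp\to\image_+\Gamma$ is a $C^\infty$ diffeomorphism.
\end{prop}

\begin{pf}
Let $\Lambda\in\Lp$, $Q=G^*\Lambda G$ and $0\ne X\in\image\,\Gamma$. The differential of $\omega_\psi$ at $\Lambda$ satisfies
\[
\langle X,\delta\omega_\psi(\Lambda;X)\rangle
=-\int\psi\,\|Q^{-1/2}G^*XGQ^{-1/2}\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. This is negative by (\ref{perp}), so the differential is invertible. Moreover, $\langle X,\omega_\psi\rangle$ strictly decreases along every segment of direction $X$, so $\omega_\psi$ is injective on the convex set $\Lp$. By the local inverse function theorem, $\omega_\psi$ is a $C^\infty$ diffeomorphism onto a nonempty open subset of $\image_+\Gamma$. As $\image_+\Gamma$ is connected, it suffices to show that this subset is also closed in it.

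Suppose that $\Sigma_k=\omega_\psi(\Lambda_k)\to\Sigma>0$, and put $C_k=h(\Lambda_k)$. By (\ref{def_h}), (\ref{omega_H}) and $C_kH_{C_k}=I$,
\[
C_k\Sigma_kC_k^*=\Big(\int\psi\Big)I.
\]
Since $\Sigma_k\to\Sigma>0$, the $C_k$ are bounded. Passing to a subsequence, we may assume $C_k\to C$, and then $\Lambda_k\to g(C)$.

Assume that $CG(z_0)u=0$ for some $z_0\in\Tbb$ and $u\neq0$. Since $G$ is smooth, there is $K>0$ with $\|CG(z)u\|\le K|z-z_0|$ on $\Tbb$. From $Gu=H_{C_k}C_kGu$ we get
\[
\trace\Sigma_k=\int\psi\|H_{C_k}\|_F^2\ge\int\frac{\psi\|Gu\|^2}{\|C_kGu\|^2}.
\]
The numerator has a positive minimum on $\Tbb$, so Fatou's lemma gives
\[
\trace\Sigma\ge\int\frac{\psi\|Gu\|^2}{K^2|z-z_0|^2}=\infty,
\]
a contradiction. Hence $CG$ is invertible on $\Tbb$, that is, $g(C)\in\Lp$. By continuity, $\Sigma=\omega_\psi(g(C))$.
\end{pf}

\begin{rem}\label{rem_credit}
Proposition~\ref{prop_scalar} is the $C^\infty$ form of \citet[Proposition~4]{Zhu-17}. The definiteness of the differential is used there and in \cite{FPZ-10}, where bijectivity is proved. The open-and-closed argument is a form of the continuation method of \cite{Georgiou-06}. Excluding the boundary by a divergent integral is a standard device; cf.\ \cite{BGL-98} and, for matrices, \cite{GL-17}.
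\end{rem}

\section{An explicit spectral factorization}\label{SecFact}

The formula for $h$ comes from the mean value of $H_C$.

\begin{lem}\label{lem_H}
If $C\in\Cp$, then $CG$ is invertible on $\Tbb$ and
\begin{equation}\label{series}
H_C(z)=\sum_{k\ge0}z^{-k}Z_C^k\,B(CB)^{-1},\qquad z\in\Tbb.
\end{equation}
In particular, $\int H_C=B(CB)^{-1}$.
\end{lem}

\begin{pf}
From $zG=AG+B$ we obtain
\[
\begin{split}
(zI-Z_C)G&=B(CB)^{-1}(CB+CAG)\\
&=zB(CB)^{-1}CG.
\end{split}
\]
Since $Z_C$ is Schur stable, it follows that on $\Tbb$
\[
G=(I-z^{-1}Z_C)^{-1}B(CB)^{-1}\,CG.
\]
The left side has rank $m$, so $CG$ is invertible. The geometric series now gives (\ref{series}).
\end{pf}

\begin{thm}\label{thm_h}
The map $h\colon\Lp\to\Cp$ is a $C^\infty$ diffeomorphism with inverse $g|_{\Cp}$, and the Jacobian determinant of $h^{-1}$ is nowhere zero. Explicitly,
\begin{equation}\label{formula}
h(\Lambda)=\big[\chol(B^*S^{-1}B)\big]^{-*}B^*S^{-1},
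\end{equation}
where $S=\omega_1(\Lambda)=\int G(G^*\Lambda G)^{-1}G^*$.
\end{thm}

\begin{pf}
Denote the right side of (\ref{formula}) by $\kappa(\Lambda)$. Since $S>0$ depends smoothly on $\Lambda$, the map $\kappa$ is smooth.

Let $C\in\Cp$ and $L=CB$. By Lemma~\ref{lem_H}, $g(C)\in\Lp$, and $S=\omega_1(g(C))$ satisfies
\[
SC^*=\int H_C(CH_C)^*=\int H_C=BL^{-1}.
\]
Therefore $C=L^{-*}B^*S^{-1}$. Multiplying on the right by $B$ gives $L^*L=B^*S^{-1}B$, so $L=\chol(B^*S^{-1}B)$. This proves that $\kappa(g(C))=C$ for all $C\in\Cp$.

Taking $C=h(\Lambda)$ and using (\ref{def_h}), we find $\kappa=h$. Thus $h$ and the polynomial map $g|_{\Cp}$ are smooth and mutually inverse. By the chain rule, their differentials are invertible.
\end{pf}

As a function of $S$, the expression (\ref{formula}) is the maximum entropy factor of \cite{Georgiou-02}, which for a delay line solves the Yule--Walker equations. \cite{Zhu-18} uses it to initialize a numerical continuation method.

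\begin{rem}
Although our proofs do not require it, the existence of a map satisfying (\ref{def_h}) can also be derived here, by the usual Lyapunov argument for the maximum entropy filter. Given $\Lambda\in\Lp$, put $S=\omega_1(\Lambda)$, $C=\kappa(\Lambda)$, $N=B(CB)^{-1}$ and $E=I-NC$. Then $CB=\chol(B^*S^{-1}B)$, $SC^*=N$ and $EB=0$. Hence $Z_CG=EAG=zEG$, and
\[
Z_CSZ_C^*=ESE^*=S-NN^*.
\]
The pair $(Z_C,N)$ is reachable, as feedback preserves reachability. Since $S>0$, Lyapunov's theorem shows that $Z_C$ is Schur stable, so $C\in\Cp$. By (\ref{series}) and Parseval's identity,
\[
\omega_1(g(C))=\sum_{k\ge0}Z_C^kNN^*(Z_C^*)^k=S.
\]
Injectivity of $\omega_1$ was proved without any factorization, and it yields $g(C)=\Lambda$.
\end{rem}

\section{The map $\omega$ under the trace condition}\label{SecMain}

Now let the prior be matrix-valued. Since $W_\Lambda=z\,h(\Lambda)G$, we have $\omega=\tau\circ h$, where
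\[
\tau\colon\Cp\to\image_+\Gamma,\qquad\tau(C):=\int H_C\Psi H_C^*.
\]

\begin{thm}\label{thm_main}
Let $\Psi$ be continuous and positive definite on $\Tbb$. Suppose that for all $C\in\Cp$ and $V\in\Cfrak$, the function $F=VG(CG)^{-1}$ satisfies
\begin{equation}\label{trace_cond}
\trace\int F^*\Psi F=\trace\int F\Psi F^*.
\end{equation}
Then $\omega=\omega_\psi$, where $\psi:=\Psi_{mm}$ is the last diagonal entry of $\Psi$. Both $\omega$ and $\tau$ are $C^\infty$ diffeomorphisms onto $\image_+\Gamma$. In particular, the Jacobian determinant of $\tau$ is nowhere zero and Problem~\ref{prob} is well-posed.
\end{thm}

\begin{pf}
Fix $C\in\Cp$ and $v\in\Cbb^n$, and let $e_m$ be the last standard basis vector of $\Cbb^m$. We claim that
\begin{equation}\label{forms}
v^*\Big(\int\psi H_CH_C^*\Big)v=v^*\Big(\int H_C\Psi H_C^*\Big)v.
\end{equation}
Multiplying $v$ by a scalar of modulus one changes neither side, so we may assume that $v^*Be_m$ is real. Put $V=e_mv^*$. All rows of $VB$ but the last are zero, and its last diagonal entry is real, so $V\in\Cfrak$. For $F=e_mv^*H_C$ we have
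\[
\begin{split}
\trace F^*\Psi F&=\psi\,v^*H_CH_C^*v,\\
\trace F\Psi F^*&=v^*H_C\Psi H_C^*v.
\end{split}
\]
Thus (\ref{trace_cond}) is exactly (\ref{forms}).

Since $v$ is arbitrary, (\ref{forms}) and (\ref{omega_H}) give $\tau=\omega_\psi\circ g$ on $\Cp$. By (\ref{def_h}), $\omega=\tau\circ h=\omega_\psi$. The function $\psi$ is continuous and positive, so $\omega$ is a $C^\infty$ diffeomorphism by Proposition~\ref{prop_scalar}. By Theorem~\ref{thm_h}, so is $\tau=\omega\circ h^{-1}$.
\end{pf}

The theorem identifies the two moment maps. The priors themselves may differ, as the next example shows.

\begin{exmp}
Take $n=m=2$, $A=0$ and $B=I$. Then $F=VC^{-1}$ is constant, so (\ref{trace_cond}) holds for every prior with $\int\Psi=I$. One such prior is $\Psi(e^{i\theta})=\mathrm{diag}\{1+\tfrac12\cos\theta,\,1\}$, which is not scalar but has $\omega=\omega_1$.
\end{exmp}

\section{Conclusion}

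The normalized spectral factorization is a diffeomorphism because both it and its inverse are given by smooth formulas. Well-posedness under the trace condition follows from the scalar case, because that condition produces no moment maps other than those of scalar priors. The argument does not decide whether the solution is unique for every matrix prior.

\end{document}
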